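\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\setlist{itemsep=2pt, topsep=4pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calW}{\mathcal{W}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EX}{\mathrm{E}_X}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}
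\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\lse}{\operatorname{LSE}}

\begin{document}

\title{\textbf{Minimax Reconfiguration Regret for\\
OCS Interconnects under Sampled Traffic}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optical circuit switches let the wiring of an AI training cluster follow its traffic, at a cost
$C$ for every change.  In Yoshizawa's information-geometric model of such fabrics, the known
regret over $T$ iterations with workload path length $V$ is $O(\sqrt{\Gamma CVT})$ when traffic is
observed exactly.  When traffic is sampled, the known bound is linear in $T$ and grows with the
support of the workload.  This paper determines the minimax regret of the model up to absolute
constants.

Let $\Gamma$ be the workload sensitivity, let $\Lambda$ be $\Gamma^2$ divided by the lowest
temperature of the model, and suppose that $n$ packets are sampled per iteration.  For
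$\Lambda\ge100\Gamma$ the minimax regret is of order
\[
  \min\Bigl\{\Gamma T,\ \bar CT,\ \sqrt{\Gamma\bar CVT},\ (\Lambda\bar C^2V^2T)^{1/3}\Bigr\},
  \qquad \bar C=C+\frac{\Lambda}{n},
\]
whenever this quantity is at least $\bar C\log^2(8T)$.  The long-horizon exponent is thus $1/3$,
and sampling is equivalent to raising the cost of a reconfiguration by $\Lambda/n$.  The rate has
no logarithmic factor and does not depend on the number of pods, the support of the workload or
the size of the training DAG.  It holds from two samples per iteration onwards.  The policy tests
the optimality gap of the deployed wiring on dyadic windows.  Without knowledge of $V$ it loses at
most a logarithmic factor.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\subsection{The Cost of Rewiring a Training Cluster}

Optical circuit switches (OCS) are in use in large machine-learning systems \cite{jouppi2023}, where
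they allow bandwidth to be moved to the pairs of pods that need it.  Traffic drifts with expert
routing and job placement, so a wiring that was once optimal gradually becomes slow.  Replacing it
interrupts training.  An operator who sees only a sample of the packets must weigh three losses:
that of a stale wiring, that of downtime, and that of acting on noise.

\subsection{The Square-Root Guarantee and Open Problems}

Yoshizawa \cite{yoshizawa2026} models this decision with a free energy, the sum of a smoothed
critical-path length and a Kullback--Leibler (KL) penalty towards a reference wiring.  Theorem~6.3
of that paper shows that a total-variation threshold policy with exact solves has regret at most
$2\sqrt{2\Gamma CV_1T}$, where $V_1$ is the $\ell_1$ path length of the workload.  Theorem~6.7 treats
$n$ samples per iteration, and its bound contains the term $2\Gamma T\sqrt{m_{\rm eff}/n}$, where
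$m_{\rm eff}$ is the support size.  No lower bound is given.  This leaves open (a)~whether the
square root is the true rate, (b)~whether regret can be sublinear at a fixed sampling rate, and
(c)~whether the size of the cluster must enter the cost of sampling.

\subsection{Contributions and Their Relation to Earlier Results}

Our main result, Theorem~\ref{thm:main}, settles all three questions by identifying the minimax
regret.  It has three components.

\begin{enumerate}[label=(\Roman*)]
\item \textbf{A sharp holding inequality (Section~\ref{sec:curvature}).}  The square root of the
  optimality gap of any wiring is $\frac12\sqrt\Lambda$-Lipschitz in the workload, whichever degree
  constraints are active (Theorem~\ref{thm:holding}).  With exact observations this already gives
  regret $\frac32(\Lambda C^2V_1^2T)^{1/3}$ (Corollary~\ref{cor:threshold}).
\item \textbf{A dimension-free policy for sampled traffic
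  (Sections~\ref{sec:samples} and~\ref{sec:policy}).}  The workload itself cannot be estimated in
  $\ell_1$ without paying for its support.  We show that $N$ samples nevertheless suffice to test a
  wiring, and to fit a new one, to accuracy $O(\Lambda/N)$.  A multiscale policy built on these two
  operations attains the rate stated in the abstract (Theorem~\ref{thm:upper}).
\item \textbf{Matching lower bounds (Section~\ref{sec:lower}).}  Explicit fabrics show that the
  dependence on each of $T,V,C,n,\Gamma$ and $\Lambda$ is optimal (Theorem~\ref{thm:lower}).
\end{enumerate}

Apart from \cite{yoshizawa2026}, the closest work concerns learning under drift.  Besbes, Gur and
Zeevi \cite{besbes2015} determine minimax rates under a variation budget.  Baby and Wang
\cite{baby2019} obtain $\tilde O(T^{1/3}V^{2/3})$ for forecasting a scalar sequence under squared
loss, by adaptive restarts.  Huang and Wang \cite{huang2023} select look-back windows for general
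strongly convex or Lipschitz losses, with bounds that contain the dimension and logarithmic
factors.  None of these charges for updates, and their losses are expectations over single
samples, whereas a critical path is a nonlinear function of the traffic distribution.  Mhaisen and
Iosifidis \cite{mhaisen2026} do charge a fixed cost per update.  They obtain
$\tilde O(T^{2/3}(1+P_T)^{1/3})$ for adversarial convex losses revealed after each decision, where
$P_T$ is the path length of a comparator; their model and ours are not comparable.  Fitting a
wiring is a stochastic saddle-point problem.  For such problems Zhang et al.\ \cite{zhang2020}
bound the duality gap of the plug-in solution by $O(1/N)$ times a condition-number factor, which a
sharp result here cannot afford.

Several ideas are borrowed.  That curvature makes the loss of a stale solution quadratic is
classical \cite{bonnans2000}.  Testing by objective values follows \cite{huang2023}, and
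scale-dependent thresholds follow \cite{dumbgen2001}.  Averaging solutions from disjoint subsamples
is a standard device \cite{zhang2013}; our analysis of it combines the idea of cross-fitting
\cite{chernozhukov2018} with the exchange of expectations used in PAC-Bayesian bounds
\cite{catoni2007}.  The statistical lower bound is Assouad's method \cite{tsybakov2009}, repeated
over independent segments as in \cite{besbes2015}.

\section{Background}
\label{sec:background}

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\asymp b$ if this
holds in both directions.  Let $\lse_\tau(z)=\tau\log\sum_i\ee^{z_i/\tau}$.  For probability vectors,
$\KL{x}{w}\ge\sum_e(\sqrt{x_e}-\sqrt{w_e})^2$, and Pinsker's inequality bounds the total-variation
distance by $\sqrt{D_{\rm KL}/2}$ \cite{tsybakov2009}.  For positive $w$ and $q$, direct expansion
gives
\begin{equation}
  \KL{x}{q}=\KL{w}{q}+\inner{\log(w/q)}{x-w}+\KL{x}{w}.
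  \label{eq:threepoint}
\end{equation}
Hoeffding's lemma states that $\log\E\,\ee^{Y-\E Y}\le b^2/8$ if $Y$ lies in an interval of length
$b$.  We measure random errors in the Orlicz norm
$\norm{Y}_\psi=\inf\{b>0:\E\,\ee^{|Y|/b}\le2\}$.  It satisfies the triangle inequality, and a bound on it
that holds conditionally on other variables also holds unconditionally.

\begin{lemma}[Bounded differences]
\label{lem:bd}
Let $f$ be a function of $N$ independent variables that changes by at most $2/N$ when one variable
is replaced.  If $\E f\le N^{-1/2}$, then $\E\exp(Nf_+^2/12)\le2$.
\end{lemma}

\begin{proof}
McDiarmid's inequality \cite{mcdiarmid1989} gives $\Pr(f>N^{-1/2}+t)\le\ee^{-Nt^2/2}$ for $t\ge0$.  Hence
$Nf_+^2\le2+2N(f-N^{-1/2})_+^2$ is stochastically dominated by $2+4\mathcal E$, with $\mathcal E$ a
standard exponential variable.  Finally $\E\,\ee^{(2+4\mathcal E)/12}=\frac32\ee^{1/6}<2$.
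\end{proof}

\section{Model: Wirings, Workloads, and Regret}
\label{sec:model}

\subsection{The Free Energy}

We use the model of \cite[Sections 3, 4 and 6.1]{yoshizawa2026}.  Each pod has $r$ optical ports,
the OCS layer provides $\mu$ circuits of total bandwidth $B$, and $E$ is the set of candidate pod
pairs.  A \emph{wiring} is a probability vector $w$ on $E$ in the degree polytope
\[
  \calW=\Bigl\{w:\ \textstyle\sum_{e\ni a}w_e\le r/\mu\ \text{ for every pod }a\Bigr\}.
\]
Pair $e$ has capacity $b_0+Bw_e$, where $b_0>0$.  Put $\rho=B/b_0$ and
$u_e(w)=1/(1+\rho w_e)\in(0,1]$.

An iteration is a DAG of compute nodes, with fixed durations, and communication nodes, each of
which executes a phase $s$ on a set $E_s$ of pairs.  Let $H$ be the largest number of communication
nodes on a path.  A \emph{workload} is a distribution $P$ on the $M$ \emph{cells} $(s,e)$,
$e\in E_s$.  With total volume $V_{\rm tot}$ and $\Gamma=V_{\rm tot}/b_0$, the transfer time of a cell is
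$z_{s,e}=\Gamma P_{s,e}u_e(w)$.  Juxtaposition of vectors denotes the entrywise product, a vector on
$E$ being copied across phases, so that $z=\Gamma Pu(w)$.

For any $z\in\R^M$, give phase $s$ the duration $\lse_{\tau_s}(z_{s,e})_{e\in E_s}$, and let $\Psi(z)$ be
the $\lse_\tau$ of the lengths of all source--sink paths.  The function $\Psi$ is smooth, convex and
nondecreasing.  For a positive prior $q$ and $\lambda>0$ the \emph{free energy} is
\[
  F(w;P)=\Psi\bigl(\Gamma Pu(w)\bigr)+\lambda\KL{w}{q},
\]
which is convex in $w$.  An \emph{instance} consists of all these data except $P$.

\begin{assumption}[Standing conventions]
\label{as:model}
The polytope $\calW$ contains a positive point, the sets $E_s$ do not change with $P$, and no phase
occurs twice on one path.
\end{assumption}

The first condition is Assumption~1 of \cite{yoshizawa2026}.  The other two are implicit in the
proof of Lemma~6.1 there, which identifies $\Gamma$ as the workload sensitivity.  Since $x\log x$ is
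strictly convex and has slope $-\infty$ at $0$, the minimiser of $F(\cdot;P)$ on $\calW$ is unique and
positive.

\begin{definition}[Gap, temperature, curvature]
Let $F^\star(P)=\min_{\calW}F(\cdot;P)$, and put
\[
  G(w;P)=F(w;P)-F^\star(P),\qquad g=\sqrt G,\qquad
  \theta=\min\Bigl\{\tau,\ \min_s\tau_s,\ \frac\lambda\rho\Bigr\},\qquad
  \Lambda=\frac{\Gamma^2}{\theta}.
\]
\end{definition}

\subsection{Observations and Regret}

\begin{assumption}[Sampling]
\label{as:sampling}
The workloads $P_1,\dots,P_T$ are fixed in advance.  Before choosing $w_t$, the policy sees $n\ge2$
cells drawn from $P_t$, and all draws are independent.  The value $n=\infty$ means that $P_t$ is
revealed; then $\Lambda/n=0$ and every empirical distribution is replaced by its mean.
\end{assumption}

As in \cite{yoshizawa2026}, the first wiring is free, each later change costs $C>0$, and
\[
  R_T=\sum_{t=1}^TG(w_t;P_t)+C\,\#\{t\ge2:w_t\ne w_{t-1}\},\qquad
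  V_1=\sum_{t=2}^T\norm{P_t-P_{t-1}}_1 .
\]
Given $T,V,C,n,\Gamma,\Lambda$, the \emph{minimax regret} is
\[
  \mathfrak R=\sup_{\text{instances with constants }\Gamma,\Lambda}\ \
  \inf_{\text{policies}}\ \ \sup_{V_1\le V}\ \E R_T ,
\]
where policies may be randomised.  Our rates are expressed through
\begin{equation}
  \begin{gathered}
  \calB(c,V)=\min\bigl\{cT,\ \sqrt{\Gamma cVT},\ (\Lambda c^2V^2T)^{1/3}\bigr\},\\
  \bar C=C+\Lambda/n,\qquad R^\circ=\min\{\Gamma T,\ \calB(\bar C,V)\}.
  \end{gathered}
  \label{eq:rates}
\end{equation}

\begin{theorem}[Minimax regret]
\label{thm:main}
If $\Lambda\ge100\Gamma$ and $R^\circ\ge\bar C\log^2(8T)$, then $\mathfrak R\asymp R^\circ$.
\end{theorem}

The first condition says that the lowest temperature is at most one per cent of $\Gamma$, and it is
used only in the lower bound.  The second holds for all large $T$ when the other parameters are
fixed and $V>0$.  The proof is completed in Section~\ref{sec:lower}.

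\section{Curvature of the Optimality Gap}
\label{sec:curvature}

\subsection{Gibbs Representation and Quadratic Growth}

Write $\calD(z;v)=\Psi(z+v)-\Psi(z)-\inner{\nabla\Psi(z)}{v}\ge0$.  The next lemma extends the Gibbs
distribution on paths of \cite[Proposition 3.4]{yoshizawa2026} to the bottleneck pairs.

\begin{lemma}[Gibbs representation]
\label{lem:gibbs}
For each $z$ there is a random vector $X\in\{0,1\}^M$, with at most $H$ ones and mean
$\EX X=\nabla\Psi(z)$, such that for all $v$
\begin{equation}
  \calD(z;v)\le\theta\log\EX\exp\bigl(\inner{X-\nabla\Psi(z)}{v}/\theta\bigr).
  \label{eq:gibbs}
\end{equation}
Moreover,
\begin{equation}
  2\theta\norm{\nabla\Psi(z+v)-\nabla\Psi(z)}_\infty^2\le\calD(z;v)\le\frac{\norm{v}_1^2}{8\theta}.
  \label{eq:sandwich}
\end{equation}
\end{lemma}

\begin{proof}
Draw a path with probability proportional to $\exp(\text{length}/\tau)$.  For each phase $s$ on it,
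independently draw $e\in E_s$ with probability proportional to $\exp(z_{s,e}/\tau_s)$.  Let $X$ mark the
cells drawn.  For $\tau'\ge\theta$, Jensen's inequality gives
\[
  \lse_{\tau'}(x+x')-\lse_{\tau'}(x)=\tau'\log\mathrm E_i\,\ee^{x'_i/\tau'}
  \le\theta\log\mathrm E_i\,\ee^{x'_i/\theta},
\]
where $i$ has probability proportional to $\ee^{x_i/\tau'}$.  Applying this to the paths and then to
each phase yields $\Psi(z+v)-\Psi(z)\le\theta\log\EX\ee^{\inner{X}{v}/\theta}$.  Both sides are smooth and
vanish at $v=0$, so their gradients agree there.  This proves $\EX X=\nabla\Psi(z)$ and
\eqref{eq:gibbs}.

As $\inner Xv$ lies in an interval of length $\norm v_1$, Hoeffding's lemma gives the upper bound in
\eqref{eq:sandwich}.  For the lower bound put $d=\nabla\Psi(z+v)-\nabla\Psi(z)$.  For every $v'$,
\[
  0\le\calD(z;v+v')=\calD(z;v)+\inner d{v'}+\calD(z+v;v')
  \le\calD(z;v)+\inner d{v'}+\frac{\norm{v'}_1^2}{8\theta}.
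\]
Take $v'$ supported on a single cell $i$, with $v'_i=-4\theta d_i$.
\end{proof}

Dividing all durations, temperatures and $\lambda$ by $\Gamma$ reduces every statement to the case
$\Gamma=1$, $\Lambda=1/\theta$.  We use this normalisation in the next two lemmas and in the proofs of
Theorem~\ref{thm:holding} and Section~\ref{sec:samples}.  Fix a workload $P$ with optimal wiring
$w^\star$, and put $u^\star=u(w^\star)$, $z^\star=Pu^\star$ and $\pi^\star=\nabla\Psi(z^\star)$.  For
$y\in[-1,1]^M$ define the seminorm
\[
  |\xi|_y=\Bigl(\sum_{e}\Bigl(\sum_sy_{s,e}\xi_{s,e}\Bigr)^2\Bigr)^{1/2}.
\]
Then $|\xi|_y\le\norm\xi_1$, and $|\inner{y}{v\xi}|\le\norm v_2|\xi|_y$ for $v\in\R^E$.  Euclidean norms of
vectors on $E$ are always taken over $E$, without copying.

\begin{lemma}[Quadratic growth]
\label{lem:growth}
Let $w\in\calW$ and $\xi\in\R^M$, and put $u=u(w)$ and $\pi=\nabla\Psi((P+\xi)u)$.  Then
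\begin{equation}
  F(w;P+\xi)\ge F^\star(P)+\inner{\pi^\star u}{\xi}
  +2\theta\bigl(\norm{\pi-\pi^\star}_\infty^2+\norm{u-u^\star}_2^2\bigr).
  \label{eq:growth}
\end{equation}
\end{lemma}

\begin{proof}
The function $\ell(w)=\inner{\pi^\star}{Pu(w)}$ is convex and has the same gradient at $w^\star$ as
$\Psi(Pu(w))$.  First-order optimality of $w^\star$ and \eqref{eq:threepoint} therefore give
\[
  \ell(w)+\lambda\KL wq\ge\ell(w^\star)+\lambda\KL{w^\star}q+\lambda\KL w{w^\star}.
\]
The map $x\mapsto1/(1+\rho x^2)$ has squared Lipschitz constant $27\rho/64\le\rho/2$.  Hence
\[
  \lambda\KL w{w^\star}\ge\lambda\sum_e\bigl(\sqrt{w_e}-\sqrt{w^\star_e}\bigr)^2
  \ge2\theta\norm{u-u^\star}_2^2 .
\]
Finally, the lower bound in \eqref{eq:sandwich} gives
\[
  \Psi((P+\xi)u)\ge\Psi(z^\star)+\ell(w)-\ell(w^\star)+\inner{\pi^\star u}\xi
  +2\theta\norm{\pi-\pi^\star}_\infty^2 .
\]
Adding the three inequalities proves the claim.
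\end{proof}

\begin{lemma}[Expansion of the gap]
\label{lem:expansion}
Let $w\in\calW$, $u=u(w)$ and $z=Pu$.  There is $a\in\R^M$ with $\norm a_\infty^2\le G(w;P)/\theta$ such
that, for every workload $P+\xi$,
\[
  -\calD(z^\star;u^\star\xi)\le G(w;P+\xi)-G(w;P)-\inner a\xi
  \le\calD(z;u\xi)+\frac{|\xi|_{\pi^\star}^2}{8\theta}.
\]
\end{lemma}

\begin{proof}
Put $\pi=\nabla\Psi(z)$ and $a=\pi u-\pi^\star u^\star$.  All four factors have entries in $[0,1]$, so
$\norm a_\infty^2\le2\norm{\pi-\pi^\star}_\infty^2+2\norm{u-u^\star}_2^2$.  This is at most $G(w;P)/\theta$ by
\eqref{eq:growth} with $\xi=0$.  By definition,
$F(w;P+\xi)=F(w;P)+\inner{\pi u}\xi+\calD(z;u\xi)$.  It remains to show
\[
  -\frac{|\xi|_{\pi^\star}^2}{8\theta}\le F^\star(P+\xi)-F^\star(P)-\inner{\pi^\star u^\star}\xi
  \le\calD(z^\star;u^\star\xi).
\]
The upper bound follows by evaluating $F(\cdot;P+\xi)$ at $w^\star$.  The lower bound follows from
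\eqref{eq:growth}, because $2\theta x^2-x|\xi|_{\pi^\star}\ge-|\xi|_{\pi^\star}^2/(8\theta)$ for all real $x$.
\end{proof}

\subsection{Holding Regret and Exact Observations}

\begin{theorem}[Holding inequality]
\label{thm:holding}
For every wiring $w$ and all workloads $P,P'$,
\begin{align}
  |g(w;P')-g(w;P)|&\le\tfrac12\sqrt\Lambda\,\norm{P'-P}_1,
  \label{eq:hold1}\\
  |G(w;P')-G(w;P)|&\le\Gamma\min\bigl\{\norm{P'-P}_1,\ 2\sqrt H\norm{P'-P}_2\bigr\}.
  \label{eq:hold2}
\end{align}
In particular, with $\omega(v)=\min\{\Gamma v,\Lambda v^2\}$,
\begin{equation}
  |g(w;P')-g(w;P)|\le\omega\bigl(\norm{P'-P}_1\bigr)^{1/2}.
  \label{eq:hold3}
\end{equation}
\end{theorem}

\begin{proof}
Put $\xi=P'-P$.  Lemma~\ref{lem:expansion} and \eqref{eq:sandwich} give
\[
  G(w;P')\le G(w;P)+\frac{g(w;P)\norm\xi_1}{\sqrt\theta}+\frac{\norm\xi_1^2}{4\theta}
  =\Bigl(g(w;P)+\frac{\norm\xi_1}{2\sqrt\theta}\Bigr)^2,
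\]
and \eqref{eq:hold1} follows by symmetry.  The gradient of $F$ in the workload has entries in
$[0,1]$ with sum at most $H$, and the entries of $\xi$ sum to zero.  Thus $F(w;\cdot)$, and hence
$F^\star$, changes by at most $\min\{\frac12\norm\xi_1,\sqrt H\norm\xi_2\}$.  This is \eqref{eq:hold2}.
Inequality \eqref{eq:hold3} follows from $|\sqrt x-\sqrt{x'}|^2\le|x-x'|$.
\end{proof}

\begin{corollary}[The threshold policy revisited]
\label{cor:threshold}
Let $n=\infty$.  Deploy an $\varepsilon_{\rm opt}$-optimal wiring at $t=1$, and again whenever the workload
is more than $\vartheta$ away in $\ell_1$ from its value at the last deployment.  Then
\[
  R_T\le T\min\bigl\{\varepsilon_{\rm opt}+\Gamma\vartheta,\
  2\varepsilon_{\rm opt}+\tfrac12\Lambda\vartheta^2\bigr\}+CV_1/\vartheta .
\]
For $\vartheta=(CV_1/(\Lambda T))^{1/3}$ this is at most
$\frac32(\Lambda C^2V_1^2T)^{1/3}+2T\varepsilon_{\rm opt}$.
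\end{corollary}

\begin{proof}
Theorem~\ref{thm:holding} bounds each gap.  As in \cite[Theorem 6.3]{yoshizawa2026}, each
reconfiguration uses up more than $\vartheta$ of the path length.
\end{proof}

\section{Testing and Fitting from Samples}
\label{sec:samples}

An \emph{$N$-sample for $P$} consists of $N$ independent cells whose laws have average $P$; the laws
need not be equal.  We write $P+\xi$ for its empirical distribution, and put
\[
  \eta_N=\min\bigl\{\Lambda/N,\ \Gamma\sqrt{H/N}\bigr\}.
\]

\begin{lemma}[Dimension-free noise bounds]
\label{lem:noise}
Fix $y\in[-1,1]^M$, $z\in\R^M$ and $u^\circ\in[0,1]^E$.
\begin{enumerate}[label=(\roman*)]
\item Each of $\inner y\xi^2$, $|\xi|_y^2$ and $\norm\xi_2^2$ has $\psi$-norm at most $12/N$, and
  $\norm\xi_2$ has $\psi$-norm $\lesssim N^{-1/2}$.
\item The variable
  \[
    W=\sup_{u\in[0,1]^E,\ \pm}\bigl\{\calD(z;\pm u\xi)-2\theta\norm{u-u^\circ}_2^2\bigr\}
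  \]
  satisfies $\norm W_\psi\lesssim1/(\theta N)$.  In particular
  $\norm{\calD(z;u^\circ\xi)}_\psi\lesssim1/(\theta N)$.
\end{enumerate}
\end{lemma}

The proof is deferred to Appendix~\ref{app:proofs}.  In (ii) the point $z$, and with it the Gibbs
distribution, must not depend on the sample.

\begin{proposition}[Testing a wiring]
\label{prop:test}
For a wiring $w$ independent of the $N$-sample,
$\norm{(g(w;P+\xi)-g(w;P))^2}_\psi\lesssim\eta_N$.
\end{proposition}

\begin{proof}
Condition on $w$, and write $g_0=g(w;P)$ and $g_1=g(w;P+\xi)$.  By Lemma~\ref{lem:expansion},
$|g_1^2-g_0^2|\le g_0A_1+A_2$, where
\[
  A_1=|\inner y\xi|/\sqrt\theta,\qquad
  A_2=\calD(z;u\xi)+\calD(z^\star;u^\star\xi)+|\xi|_{\pi^\star}^2/(8\theta),
\]
and $y=a/\norm a_\infty$ (or $y=0$ if $a=0$).  Since $g_0+g_1\ge\max\{g_0,|g_1-g_0|\}$, we obtain
$|g_1-g_0|\le A_1+\sqrt{A_2}$.  Lemma~\ref{lem:noise} now gives the bound $1/(\theta N)$.  The bound
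$\sqrt{H/N}$ follows from $(g_1-g_0)^2\le|g_1^2-g_0^2|$, \eqref{eq:hold2} and Lemma~\ref{lem:noise}(i).
\end{proof}

The Gibbs distribution of a fitted wiring depends on the sample, so Lemma~\ref{lem:noise}(ii) does
not apply to it directly.  If two independent fits are averaged, however, the noise of each can be
evaluated under the Gibbs distribution of the other.

\begin{proposition}[Fitting a wiring]
\label{prop:fit}
Take two independent $N$-samples for $P$, with empirical distributions $P+\xi_1$ and $P+\xi_2$.  Let
$w_j\in\calW$ be a function of the $j$th sample with $G(w_j;P+\xi_j)\le\varepsilon$.  Then
$\tilde w=\frac12(w_1+w_2)$ satisfies
\[
  \norm{(G(\tilde w;P)-5\varepsilon)_+}_\psi\lesssim\eta_N .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:hold2}, $G(w_j;P)\le\varepsilon+2\sqrt H\norm{\xi_j}_2$, so convexity gives the bound
$\sqrt{H/N}$.  For the other bound put $j'=3-j$, $u_j=u(w_j)$, $z_j=(P+\xi_j)u_j$,
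$\pi_j=\nabla\Psi(z_j)$, and
\[
  \Delta_j^2=\norm{\pi_j-\pi^\star}_\infty^2+\norm{u_j-u^\star}_2^2,\qquad
  D_j=\calD(z^\star;u^\star\xi_j).
\]

\emph{(i) Localisation.}  Comparing $w_j$ with $w^\star$ gives
\begin{equation}
  F(w_j;P+\xi_j)\le F^\star(P)+\inner{\pi^\star u^\star}{\xi_j}+D_j+\varepsilon .
  \label{eq:compare}
\end{equation}
With \eqref{eq:growth} this implies $2\theta\Delta_j^2\le\varepsilon+D_j+\Delta_j|\xi_j|_{\pi^\star}$, whence
\begin{equation}
  \theta\Delta_j^2\le\varepsilon+D_j+|\xi_j|_{\pi^\star}^2/(4\theta).
  \label{eq:local}
\end{equation}

\emph{(ii) Exchanging the noise.}  We have $u(\tilde w)\le\frac12(u_1+u_2)$ and
\[
  Pu_1+Pu_2=(z_1-u_2\xi_2)+(z_2-u_1\xi_1).
\]
Monotonicity and convexity of $\Psi$, with convexity of the KL term, therefore give
\[
  2F(\tilde w;P)\le\sum_{j=1}^2\bigl[F(w_{j'};P+\xi_{j'})-\inner{\pi_{j'}u_j}{\xi_j}
  +\calD(z_{j'};-u_j\xi_j)\bigr].
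\]
Inserting \eqref{eq:compare},
\begin{equation}
  2G(\tilde w;P)\le\sum_{j=1}^2\bigl[\varepsilon+D_j+\inner{\pi^\star u^\star-\pi_{j'}u_j}{\xi_j}
  +\calD(z_{j'};-u_j\xi_j)\bigr].
  \label{eq:exchange}
\end{equation}

\emph{(iii) Concentration.}  Let $y_{j'}=(\pi^\star-\pi_{j'})u^\star/\Delta_{j'}\in[-1,1]^M$, read as $0$ if
$\Delta_{j'}=0$.  The inner product in \eqref{eq:exchange} equals
\[
  \Delta_{j'}\inner{y_{j'}}{\xi_j}+\inner{\pi_{j'}}{(u^\star-u_j)\xi_j}
  \le\theta\Delta_{j'}^2+\theta\Delta_j^2
  +\frac{\inner{y_{j'}}{\xi_j}^2+|\xi_j|_{\pi_{j'}}^2}{4\theta}.
\]
The last term of \eqref{eq:exchange} is at most $2\theta\Delta_j^2+W_j$, where $W_j$ is the variable of
Lemma~\ref{lem:noise}(ii) with $z=z_{j'}$, $u^\circ=u^\star$ and $\xi=\xi_j$.  Using \eqref{eq:local},
\[
  2G(\tilde w;P)\le10\varepsilon+\sum_{j=1}^2\Bigl[5D_j+W_j
  +\frac{4|\xi_j|_{\pi^\star}^2+\inner{y_{j'}}{\xi_j}^2+|\xi_j|_{\pi_{j'}}^2}{4\theta}\Bigr].
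\]
The vectors $y_{j'},\pi_{j'},z_{j'}$ are independent of $\xi_j$.  By Lemma~\ref{lem:noise}, applied
conditionally on sample $j'$, every term in the bracket has $\psi$-norm $\lesssim1/(\theta N)$.
\end{proof}

\section{When to Reconfigure: A Multiscale Gap Test}
\label{sec:policy}

\subsection{The Policy}

The policy has one parameter $L\ge1$.  A \emph{window} is a set
$J=\{(i-1)k+1,\dots,ik\}\subseteq\{1,\dots,T\}$ whose length $k\le L$ is a power of two.  Let $\bar P_J$ be
the average workload on $J$, and $\hat P_J$ the empirical distribution of its $nk$ samples.  Two
quantities are computed from these samples.
\begin{itemize}
\item The \emph{statistic} $\hat G_J\ge0$ is the gap $G(w;\hat P_J)$ of the current wiring $w$,
  evaluated to within $C/k$.
\item The \emph{fit} $\tilde w_J$ is the wiring of Proposition~\ref{prop:fit} with $\varepsilon=C/k$.  Its two
  samples take disjoint groups of $\lfloor n/2\rfloor$ cells from each iteration of $J$, so both are
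  samples for $\bar P_J$.
\end{itemize}
With an absolute constant $\alpha$ fixed in Lemma~\ref{lem:windows}, put, for $1\le k\le L$,
\[
  \sigma=\min\Bigl\{\frac\Lambda n,\ \Gamma\sqrt{\frac{HL}{n}}\Bigr\},\qquad
  c_k=C+\sigma\log\frac{\ee L}{k},\qquad h_k=\frac{\alpha c_k}{k}.
\]
Both $c_k$ and $h_k$ are nonincreasing.  A window \emph{fails} if $\hat G_J>h_{|J|}$, and
\emph{passes} otherwise.  There are at most $2T$ windows, so Algorithm~\ref{alg:main} solves $O(T)$
convex problems in total.

\begin{algorithm}[t]
\caption{Multiscale gap test}
\label{alg:main}
\begin{algorithmic}[1]
\State $w\gets\tilde w_{\{1\}}$;\quad $t_{\rm last}\gets1$;\quad $w_1\gets w$
\For{$t=2,\dots,T$}
  \State test $w$ on the windows $J\subseteq(t_{\rm last},t]$ that end at $t$
  \State $w_t\gets w$
  \If{some window fails}
    \State let $J$ be the shortest failing window
    \State $w\gets\tilde w_J$;\quad $t_{\rm last}\gets t$ \Comment{an \emph{update}}
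    \State \textbf{if} $|J|=1$ \textbf{then} $w_t\gets w$ \Comment{otherwise the fit waits until $t+1$}
  \EndIf
  \State run iteration $t$ on $w_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Window errors]
\label{lem:windows}
There are an absolute constant $\alpha\ge9$ and random variables $\zeta_J\ge0$ with the following
properties.
\begin{enumerate}[label=(\roman*)]
\item $g(\tilde w_J;\bar P_J)\le\zeta_J$.  If $w$ is tested on $J$, then
  $|\hat G_J^{1/2}-g(w;\bar P_J)|\le\zeta_J$.
\item Call $J$ \emph{noisy} if $\zeta_J^2>h_{|J|}/9$, and let $S=\sum_{J\text{ noisy}}\zeta_J^2$.  Then
  $\E S\lesssim\sigma T/L^2$ and $\Pr(S>0)\le T/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|J|=k$.  The only wiring that can be tested on $J$ is the value $w^J$ of $w$ at the end of
iteration $\min J-1$, and it is independent of the samples of $J$.  Put
\[
  Y_J=\bigl(G(\tilde w_J;\bar P_J)-5C/k\bigr)_++\bigl(g(w^J;\hat P_J)-g(w^J;\bar P_J)\bigr)^2,
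\]
omitting the second term if $1\in J$.  All samples involved have size at least $nk/3$, and $k\le L$.
Propositions~\ref{prop:test} and~\ref{prop:fit} thus give $\norm{Y_J}_\psi\le\alpha_1\sigma/k$ for an absolute
constant $\alpha_1$.  Let $x_J=kY_J/(\alpha_1\sigma)$, or $x_J=0$ if $n=\infty$, so that $\E\,\ee^{x_J}\le2$.
Then (i) holds with
\[
  \zeta_J^2=\alpha_0(C+\sigma x_J)/k,\qquad\alpha_0=\max\{5,2\alpha_1\}.
\]

Set $\alpha=54\alpha_0$.  If $J$ is noisy, then $\sigma x_J>5C+6\sigma\log(\ee L/k)$.  Hence
$x_J>6\log(\ee L/k)$ and $\zeta_J^2\le2\alpha_0\sigma x_J/k$.  Since $x\le\ee^{x/2}$, we have
$\E[x_J\mathbf 1\{x_J>x\}]\le2\ee^{-x/2}$.  Summing over powers of two $k\le L$,
\[
  \E S\le\sum_k\frac Tk\cdot\frac{2\alpha_0\sigma}{k}\cdot2\Bigl(\frac kL\Bigr)^3
  \le\frac{8\alpha_0\sigma T}{L^2},\qquad
  \Pr(S>0)\le\sum_k\frac Tk\cdot2\Bigl(\frac k{\ee L}\Bigr)^6\le\frac TL .\qedhere
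\]
\end{proof}

\subsection{A Pathwise Regret Bound}

\begin{proposition}[Pathwise bound]
\label{prop:pathwise}
Algorithm~\ref{alg:main} satisfies $R_T\lesssim c_1T+S$.  For every integer $1\le m\le L$ it also
satisfies
\begin{equation}
  R_T\lesssim\frac{c_mT}{m}+p_mV_1+c_1\log(2T)+mS,\qquad
  p_m=\min\bigl\{\Gamma m,\sqrt{\Lambda c_mm}\bigr\}.
  \label{eq:pathwise}
\end{equation}
\end{proposition}

\begin{proof}
Each $w_t$ either is the fit on $\{t\}$ or has passed the test on $\{t\}$.  Thus
$g(w_t;P_t)\le\sqrt{h_1}+\zeta_{\{t\}}$, which gives the first bound.

For the second, write $V(I)$ for the path length within an interval $I$.  Any two convex
combinations of workloads from $I$ are within $V(I)$ of each other in $\ell_1$.  Since $c_{k'}\ge\sigma$ and
$1+\log x\le2\sqrt x$,
\begin{equation}
  c_k\le2c_{k'}\sqrt{k'/k}\qquad(k\le k'\le L).
  \label{eq:regular}
\end{equation}
For $k\le m$ put $d_k=c_m\sqrt{m/k}$.  Then
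\begin{equation}
  c_k\le2d_k,\qquad d_k\le mc_k/k,\qquad\text{and}\qquad
  \omega(v)\ge c_k/k\ \Longrightarrow\ d_k\le p_mv .
  \label{eq:charge}
\end{equation}
For the implication, note that $\omega(v)\ge c_m/k$ gives both $\Gamma mv\ge d_k$ and
$\Lambda c_mmv^2\ge d_k^2$.

Number the updates $j=0,1,\dots$, counting the initial fit as update $0$.  Update $j$ occurs at time
$t_j$, uses the window $J_j$ of length $k_j$, and produces the wiring $w^{(j)}$.  The windows $J_j$ are
disjoint and ordered.

\emph{(i) Updates.}  We bound $\sum_jc_{k_j}$, which dominates the switching cost.  Updates with
$k_j>m$ contribute at most $c_mT/m$.  Divide the sequence of all updates into maximal runs along which
$k_j$ strictly increases.  The first run has at most $\log_2(2T)$ members and contributes at most
$c_1\log_2(2T)$.

Any other run starts at some $j\ge1$ with $k:=k_j\le k_{j-1}$, and we may assume $k\le m$.  Lengths at
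least double along the run, so its members of length at most $m$ contribute at most
$2d_k\sum_{i\ge0}2^{-i/2}\le7d_k$.  Let $I_j=[\min J_{j-1},\max J_j]$.  The wiring
$w^{(j-1)}=\tilde w_{J_{j-1}}$ failed on $J_j$, so Lemma~\ref{lem:windows}(i) and \eqref{eq:hold3} give
\[
  \sqrt{h_k}<\zeta_{J_j}+\omega(V(I_j))^{1/2}+\zeta_{J_{j-1}} .
\]
One of the three terms has square greater than $h_k/9\ge c_k/k$.  If it is the middle one, then
$d_k\le p_mV(I_j)$ by \eqref{eq:charge}.  If it is $\zeta_J$ with $J\in\{J_j,J_{j-1}\}$, then $J$ is noisy,
because $h_{k_{j-1}}\le h_k$, and $d_k\le m\zeta_J^2$.  Each time lies in at most two intervals $I_j$, and
each window is charged at most twice.  Therefore
\begin{equation}
  \sum_jc_{k_j}\le\frac{c_mT}m+c_1\log_2(2T)+14\,(p_mV_1+mS).
  \label{eq:updates}
\end{equation}

\emph{(ii) Calm intervals.}  If $k_j=1$, the gap at time $t_j$ is at most $\zeta_{J_j}^2$.  These gaps sum
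to $O(\sum_jc_{k_j}+S)$.  The remaining times form intervals $Q_j$ on which $w^{(j)}$ is deployed:
$Q_j=(t_j,t_{j+1})$ if $k_{j+1}=1$, $Q_j=(t_j,t_{j+1}]$ if $k_{j+1}\ge2$, and $Q_j=(t_j,T]$ for the last
update.  The wiring $w^{(j)}$ has passed on every singleton in $Q_j$, and on every window in $Q_j$ that
avoids $\max Q_j$.

Call an interval $I$ \emph{calm} if $|I|\le m$ and $\omega(V(I))\le c_{|I|}/|I|$.  Singletons are calm.
A calm $I\subseteq Q_j$ contains a passed window $J$ with $|J|\ge|I|/4$.  This is clear if $|I|=1$.
Otherwise $I\setminus\{\max I\}$ contains a window of length $k$ for every power of two $k\le|I|/2$.  For
$t\in I$ we then have
\[
  g(w^{(j)};P_t)\le\sqrt{h_{|J|}}+\zeta_J+\omega(V(I))^{1/2}.
\]
By \eqref{eq:regular}, $|I|h_{|J|}\le16\alpha c_{|I|}$, so
\begin{equation}
  \sum_{t\in I}G(w^{(j)};P_t)\lesssim c_{|I|}+m\zeta_J^2\,\mathbf 1\{J\text{ noisy}\}.
  \label{eq:calm}
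\end{equation}

\emph{(iii) Covering.}  If a nonempty $Q_j$ is calm, apply \eqref{eq:calm} to $I=Q_j$.  For the last update
use $c_{|Q_j|}\le c_1$.  For the others $|Q_j|\ge k_{j+1}$, so $c_{|Q_j|}\le c_{k_{j+1}}$, and
\eqref{eq:updates} applies.

If $Q_j$ is not calm, cover it by calm subintervals that are maximal under inclusion, and pass to a
minimal subcover.  Each time then lies in at most two members.  A member $I$ is a proper subinterval of
$Q_j$, so adding an adjacent point of $Q_j$ gives an interval $I^+$ that is not calm.  Either $|I|=m$
and $c_{|I|}=c_m|I|/m$, or $|I^+|\le m$ and \eqref{eq:charge} gives
\[
  c_{|I|}\le2d_{|I|}\le3d_{|I^+|}\le3p_mV(I^+).
\]
Each time lies in at most six intervals $I^+$, and each window is used in \eqref{eq:calm} at most
twice.  Summing \eqref{eq:calm} and adding \eqref{eq:updates} proves \eqref{eq:pathwise}.
\end{proof}

\subsection{Regret Guarantees}

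\begin{theorem}[Regret of the multiscale gap test]
\label{thm:upper}
Under Assumptions~\ref{as:model} and~\ref{as:sampling}, Algorithm~\ref{alg:main} has the following
guarantees on every instance.
\begin{enumerate}[label=(\alph*)]
\item (Known path length) Given $V>0$, there is a choice of $L$ such that, whenever $V_1\le V$,
  \[
    \E R_T\lesssim\calB(\bar C,V)+\bar C\log^2(8T).
  \]
\item (Unknown path length) Let $\delta\in(0,1)$, $L=T/\delta$ and
  $C_\delta=C+(\Lambda/n)\log(\ee T/\delta)$.  With probability at least $1-\delta$,
  \[
    R_T\lesssim\calB(C_\delta,V_1)+C_\delta\log(2T).
  \]
\item (Uniformly in the temperatures) Given $V>0$, there is a choice of $L$ such that, whenever
  $V_1\le V$,
  \[
    \E R_T\lesssim\sqrt{\Gamma CVT}+\Gamma\bigl(HVT^2/n\bigr)^{1/3}
    +\bigl(C+\Gamma\sqrt{HT/n}\bigr)\log^2(8T).
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
For $c>0$ write $\calB=\calB(c,V)$, and put $m_0=cT/\calB\in[1,\infty]$ and
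$m=\min\{\lfloor m_0\rfloor,T\}$.  Then $cT/m\le2\calB+c$.  If $\calB=\sqrt{\Gamma cVT}$, then
$\Gamma m_0V\le\calB$; if $\calB^3=\Lambda c^2V^2T$, then $V\sqrt{\Lambda cm_0}\le\calB$ (for $V=0$ use $m=T$
directly).  Hence, if $\calB<cT$ and $c_m\le c$,
\begin{equation}
  c_mT/m+p_mV\le3\calB+c .
  \label{eq:balance}
\end{equation}

(a) Take $c=\bar C$ and $L=m$.  Then $c_m\le\bar C$, $c_1\le\bar C\log(\ee T)$ and
$m\,\E S\lesssim c_mT/m$.  If $\calB<cT$, combine \eqref{eq:pathwise} with \eqref{eq:balance}.  If
$\calB=cT$, then $L=1$ and the first bound of Proposition~\ref{prop:pathwise} applies.

(b) With probability at least $1-\delta$ we have $S=0$.  Take $c=C_\delta\ge c_1\ge c_m$ and $V=V_1$, and
argue as in (a).  The integer $m$ now appears only in the analysis.

(c) With $L=m\le T$, \eqref{eq:pathwise} and $\sigma\le\Gamma\sqrt{Hm/n}$ give
\[
  \E R_T\lesssim\frac{CT}m+\Gamma T\sqrt{\frac H{nm}}+\Gamma mV
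  +\bigl(C+\Gamma\sqrt{HT/n}\bigr)\log^2(8T).
\]
Let $m_1=\max\{\sqrt{CT/(\Gamma V)},\,(HT^2/(nV^2))^{1/3}\}$.  At $m=m_1$ each of the first three terms is at
most $\sqrt{\Gamma CVT}+\Gamma(HVT^2/n)^{1/3}$.  If $m_1\ge1$, take $m=\min\{\lfloor m_1\rfloor,T\}$; when
$m=T$ the last term absorbs the first two.  If $m_1<1$, take $L=1$.  The first bound of
Proposition~\ref{prop:pathwise} then gives $\E R_T\lesssim(C+\Gamma\sqrt{H/n})T$, which is at most the sum
of the first two terms at $m_1$.
\end{proof}

\begin{remark}[On the three guarantees]
Part (b) needs no estimate of the drift.  It loses at most a logarithmic factor against (a), and only
a constant once $n\ge(\Lambda/C)\log(\ee T/\delta)$.  Part (c) does not involve $\Lambda$.  It shows that
the linear term of \cite[Theorem 6.7]{yoshizawa2026} can be avoided however little the cost is
smoothed.
\end{remark}

\section{Lower Bounds and the Minimax Regret}
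\label{sec:lower}

\subsection{A Family of Hard Instances}

Let $\theta=\Gamma^2/\Lambda$, and fix an integer $1\le K\le\Lambda/(100\Gamma)$.  Take $3K$ pods in disjoint
triples.  In triple $j$, candidate pairs $(j,+)$ and $(j,-)$ join one pod to the other two.  Let
$\mu=Kr$, choose $B$ so that $\rho=2K$, and take the uniform prior.  The degree constraints at the $K$
central pods are all tight, so the wirings are exactly
\[
  w_{j,\pm}=\frac{1\pm x_j}{2K},\qquad x\in[-1,1]^K,\qquad\text{with}\quad u_{j,\pm}=\frac1{2\pm x_j}.
\]
The DAG is a chain of $K$ phases, of which the $j$th uses the two pairs of triple $j$.  Set
$\tau=\tau_s=\theta$, and take any $\lambda$ with $\theta\le\lambda/\rho\le\Gamma/(100K)$.  This instance has
constants $\Gamma$ and $\Lambda$.  For $0<y\le1/100$ and $\chi\in\{\pm1\}^K$ let
\[
  P^\chi_{j,\pm}=\frac{1\pm\chi_jy}{2K}.
\]
Any two of these workloads are within $2y$ in $\ell_1$.

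\begin{lemma}[Separation]
\label{lem:separation}
There is a function $\varphi\ge0$ such that $G(w;P^\chi)=\sum_j\varphi(\chi_jx_j)$ and, for all $x\in[-1,1]$,
\[
  \varphi(x)+\varphi(-x)\ge2\gamma,\qquad
  \gamma=\frac1{64}\min\Bigl\{\frac{\Gamma y}K,\ \frac{\Lambda y^2}{K^2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\kappa(x)=\frac12\sum_\pm(1\pm x)\log(1\pm x)\le x^2$.  Then $F(w;P^\chi)=\sum_jf(\chi_jx_j)$, where
\[
  f(x)=\lse_\theta\Bigl(\frac{\Gamma(1+y)}{2K(2+x)},\ \frac{\Gamma(1-y)}{2K(2-x)}\Bigr)
  +\frac{2\lambda}\rho\kappa(x).
\]
Put $\varphi=f-\min f$.  By convexity, $\varphi(x)+\varphi(-x)\ge2(f(0)-f(2y))$.  At $x=2y$ both arguments of
$\lse_\theta$ equal $\Gamma/(4K)$.  With $b=\Gamma y/(4K\theta)$ we therefore have
\[
  f(0)-f(2y)\ge\theta\log\cosh b-8(\lambda/\rho)y^2 .
\]
Now $\log\cosh b\ge\frac13\min\{b,b^2\}$.  Also $8(\lambda/\rho)y^2\le0.08\,\Gamma y^2/K\le0.02\,\theta\min\{b,b^2\}$,
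since $y\le1/100$ and $K\theta\le\Gamma/100$.  The difference is at least
$\frac14\theta\min\{b,b^2\}\ge\gamma$.
\end{proof}

\subsection{The Price of Switching and of Sampling}

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $\Lambda\ge100\Gamma$ and $R^\circ\ge4\bar C$.  On one of the instances above, every policy has
$\E R_T\gtrsim R^\circ$ for some workload sequence with $V_1\le V$.  If $C\ge\Lambda/n$, three pods suffice,
and the bound holds even for schedules that know the whole sequence in advance.
\end{theorem}

\begin{proof}
Write $R=R^\circ\le\min\{\Gamma,\bar C\}T$.  Decreasing $V$ if necessary, we may assume that
\[
  R=\min\bigl\{\sqrt{\Gamma\bar CVT},\ (\Lambda\bar C^2V^2T)^{1/3}\bigr\}.
\]
In either case $R\le\Gamma T\le\Lambda T$ implies $\bar CV\le R$.  Put
\[
  m_0=\frac{\bar CT}R\in\Bigl[1,\frac T4\Bigr],\qquad m=\lceil m_0\rceil\le2m_0,\qquad
  y=\frac{\bar CV}{100R}\le\frac1{100}.
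\]
Then
\begin{equation}
  \Gamma ym_0\ge10^{-2}\bar C,\qquad
  \frac{\Lambda y^2m_0}{\bar C}=10^{-4}\,\frac{\Lambda\bar C^2V^2T}{R^3}\ge10^{-4}.
  \label{eq:signal}
\end{equation}
Divide time into segments of length $m$, the last possibly shorter, and keep the workload equal to
some $P^\chi$ on each.  Every such sequence has $V_1\le2yT/m_0\le V$.

\emph{(i) The case $C\ge\Lambda/n$.}  Take $K=1$ and alternate the sign between segments.  Within two
consecutive full segments, a schedule either changes its wiring and pays $C\ge\bar C/2$, or keeps it
and pays at least $2m\gamma$ by Lemma~\ref{lem:separation}.  By \eqref{eq:signal}, $m\gamma\gtrsim\bar C$.
There are $\lfloor T/(2m)\rfloor\ge T/(8m_0)$ disjoint pairs of segments, so
$R_T\gtrsim\bar CT/m_0=R$.

\emph{(ii) The case $C<\Lambda/n$.}  Now $n\le2\Lambda/\bar C$.  Take
$K=\lceil24\Lambda y^2m_0/\bar C\rceil$.  We first check that $K\le\Lambda/(100\Gamma)$, which is clear if
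$K=1$.  If $K>1$, then
\begin{equation}
  K\le48\Lambda y^2m_0/\bar C=48\cdot10^{-4}\,\Lambda\bar C^2V^2T/R^3 .
  \label{eq:Kbound}
\end{equation}
This rules out $R^3=\Lambda\bar C^2V^2T$.  Hence $R^2=\Gamma\bar CVT$, and the right-hand side equals
$48\cdot10^{-4}\Lambda R/(\Gamma^2T)\le\Lambda/(100\Gamma)$.

Draw the signs of all triples in all segments independently and uniformly.  Fix an iteration $t$ and a
triple $j$, and condition on all signs except that of triple $j$ in the segment of $t$.  The two
possible laws of the observations have KL divergence at most
\[
  nm\cdot\frac yK\log\frac{1+y}{1-y}\le\frac{3nmy^2}K\le\frac{12\Lambda y^2m_0}{\bar CK}\le\frac12 .
\]
By Pinsker's inequality they share a common part of mass at least $\frac12$.  On that part both signs
are equally likely and the law of $x_j$ is the same under both.  Lemma~\ref{lem:separation} thus gives
$\E\varphi(\chi_jx_j)\ge\gamma/2$.  Summing over $t$ and $j$,
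\[
  \E R_T\ge\frac{TK\gamma}2=\frac T{128}\min\Bigl\{\Gamma y,\ \frac{\Lambda y^2}K\Bigr\}
  \gtrsim\frac{\bar CT}{m_0}=R,
\]
by \eqref{eq:signal} and, when $K>1$, by \eqref{eq:Kbound}.  Some fixed sequence of signs attains at
least this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\log^2(8T)>4$, Theorem~\ref{thm:lower} gives $\mathfrak R\gtrsim R^\circ$.  If
$R^\circ=\calB(\bar C,V)$, the upper bound is Theorem~\ref{thm:upper}(a).  If $R^\circ=\Gamma T$, keep for ever
a wiring that is optimal for some fixed workload.  Its gap is at most $2\Gamma$ by \eqref{eq:hold2}.
\end{proof}

In case (i) above, $\lambda/\rho$ may be as large as $\Gamma/100$, so a small smoothing temperature alone
forces the lower bound.  A weak KL penalty alone does so too.

\begin{proposition}[The role of $\lambda/\rho$]
\label{prop:lambda}
Under the hypotheses of Theorem~\ref{thm:lower} with $C\ge\Lambda/n$, the bound $R_T\gtrsim R^\circ$ also holds
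on a five-pod instance with $\lambda/\rho=\theta$ and arbitrary $\tau,\tau_s\ge\theta$.
\end{proposition}

\begin{proof}
Take one triple and a disjoint pair $e_0$, with $\mu=2r$, $\rho=4$ and the uniform prior.  Then
$w_{e_0}=\frac12$ and $w_\pm=(1\pm x)/4$.  Let the DAG be a chain of three phases with one pair each, so
that $\Psi$ is linear.  Let $P^\pm$ put mass $y$ on the pair $\pm$ and $1-y$ on $e_0$.  Up to a constant,
$F(w;P^\pm)=f(\pm x)$ with $f(x)=\Gamma y/(2+x)+2\theta\kappa(x)$.  At $x=\min\{1,\Gamma y/(24\theta)\}$,
\[
  f(0)-f(x)\ge\Gamma yx/6-2\theta x^2\ge\Gamma yx/12\ge\tfrac1{288}\min\{\Gamma y,\Lambda y^2\}.
\]
This replaces Lemma~\ref{lem:separation} in case (i) of the preceding argument.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{What the temperatures buy.}
The cube-root term of \eqref{eq:rates} is smaller than the square-root term exactly when
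$T/V>\bar C\Gamma/\theta^2$.  With exact observations, the square root of \cite{yoshizawa2026} is therefore
the right rate in an intermediate range of drift, and the cube root takes over for slow drift or long
horizons.  The crossover recedes to infinity if either the smoothing or the KL penalty is removed.
With sampled traffic, raising $n$ beyond $\Lambda/C$ improves the minimax regret by at most a constant
factor, however large the cluster is.

\paragraph{Limitations.}
\begin{itemize}
\item \emph{Worst case.}  The lower bound ranges over instances with given $\Gamma$ and $\Lambda$, and a
  particular fabric may be easier.  Its sampling part uses $\tau_s=\theta$.  We do not claim that the
  term $\Lambda/n$ is sharp on the subclass where $\lambda/\rho$ is much smaller than $\tau$ and all $\tau_s$.
\item \emph{Logarithms.}  The exact order is not determined when $R^\circ<\bar C\log^2(8T)$, and the
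  logarithm in Theorem~\ref{thm:upper}(b) is not shown to be necessary.
\item \emph{Model.}  As in \cite{yoshizawa2026}, wirings are fractional and the objective is the free
  energy.  Pooling also requires samples from different iterations to be independent.
\item \emph{Evaluation.}  We report no experiments.  The absolute constants are not optimised, and
  $\Lambda$ is large at millisecond temperatures, so the thresholds would need calibration in practice.
\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

The worst-case difficulty of deciding when to rewire an optical fabric is governed by three
quantities: the sensitivity $\Gamma$, the curvature $\Lambda$ and the effective switching cost
$C+\Lambda/n$.  Over long horizons the optimal regret is $(\Lambda(C+\Lambda/n)^2V^2T)^{1/3}$ up to absolute
constants.  A policy attains it by monitoring how far the deployed wiring is from optimal, which takes
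a number of samples independent of the size of the cluster.  Integer circuits and multi-hop routing
remain to be treated.

\appendix
\section{Deferred Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
(i) Each of $|\inner y\xi|$, $|\xi|_y$ and $\norm\xi_2$ is the Euclidean norm of the centred average of $N$
independent vectors of norm at most one.  It therefore has second moment at most $1/N$, and it changes
by at most $2/N$ when one sample is replaced.  Lemma~\ref{lem:bd} bounds the squares.  The last claim
follows from $2\norm\xi_2\le N^{-1/2}+N^{1/2}\norm\xi_2^2$.

(ii) For $y\in[-1,1]^M$ put
\[
  f_y=\sup_{u\in[0,1]^E}\bigl\{|\inner y{u\xi}|-\theta\norm{u-u^\circ}_2^2\bigr\}-\frac1{4\theta N}.
\]
Replacing one sample changes $f_y$ by at most $2/N$.  Moreover,
\[
  f_y\le|\inner y{u^\circ\xi}|+\frac{|\xi|_y^2}{4\theta}-\frac1{4\theta N},
\]
so $\E f_y\le N^{-1/2}$ and Lemma~\ref{lem:bd} applies.  Let $X$ be the vector of Lemma~\ref{lem:gibbs} at
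$z$, independent of the sample.  Put $\pi=\nabla\Psi(z)$, $Z=(f_{X-\pi})_+$ and
\[
  A=\log\EX\exp(NZ^2/12)\ge0 .
\]
Exchanging the two expectations gives $\E\,\ee^A\le2$.

Let $\phi(x)=\min\{x,x^2\}$ for $x\ge0$.  The elementary inequalities $\ee^x-x\le\ee^{x^2}$ and
$\ee^x-x\le\ee^{|x|}$ give $\ee^x-x\le\ee^{\phi(|x|)}$ for real $x$.  Since $\sqrt\phi$ is concave and vanishes
at $0$, it is subadditive, and hence $\phi(x+x')\le2\phi(x)+2x'$ for $x,x'\ge0$.

Fix $u$ and a sign, and put $Y=\pm\inner{X-\pi}{u\xi}$.  Then $\EX Y=0$ and
$|Y|\le Z+\theta\norm{u-u^\circ}_2^2+1/(4\theta N)$.  By \eqref{eq:gibbs},
\[
  \calD(z;\pm u\xi)\le\theta\log\EX\ee^{\phi(|Y|/\theta)}
  \le2\theta\norm{u-u^\circ}_2^2+\frac1{2\theta N}+\theta\log\EX\ee^{2\phi(Z/\theta)} .
\]
If $N\theta^2\ge24$, then $2\phi(Z/\theta)\le\frac{24}{N\theta^2}\cdot\frac{NZ^2}{12}$, and Jensen's inequality
bounds the last term by $24A/(\theta N)$.  If $N\theta^2<24$, then
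$2\phi(Z/\theta)\le2Z/\theta\le\frac{NZ^2}{12}+\frac{12}{N\theta^2}$, and the last term is at most
\[
  \theta A+\frac{12}{\theta N}\le\frac{24A+12}{\theta N}.
\]
In both cases $0\le W\le(13+24A)/(\theta N)$, which proves the claim.
\end{proof}

\end{document}
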